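# Sample Complexity of ℓ_q-Minimization for Sparse Legendre Chaos Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$-sparse Legendre expansions of total degree at most $P$ in $d$ variables, with $N$ basis functions, from independent uniform samples by global $\ell_q$ minimization, $0<q\le 1$. The guarantee of Guo, Liu and Yan asks for order $3^Ps\log^3(s)\log N$ samples, however small $q$ is. We prove three results, in which $C,\gamma,\gamma_0>0$ are absolute constants. 1) For all $d$, $P$ and $s$, uniform recovery holds with high probability from $C\Gamma s\,(1+qP\log(eN/s))$ samples, where
$$\Gamma=\min\Big\{(19+19/q)^{2qP/(2-q)},\ \big(C+C\tfrac{\log s}{qP}\big)^{3qP}\Big\}.$$
The exponential base is below $3$ for $q\le 1/5$ and tends to $1$ as $q\to0$. Non-sparse expansions and noisy data are covered, with noise constant $(C\Gamma)^{1/q}$. 2) If $0<\theta\le1$ and $q\le\gamma_0\theta^2/(P\log N)$, then $(2+\theta)s$ noiseless samples suffice. 3) If $d\ge P$ and $s\le N^\gamma$, a constant multiple of $se^{\gamma qP}$ samples is necessary for uniform recovery. When also $\log s\le qP$, the sample complexity is therefore $se^{\Theta(qP)}$, up to a factor $O(\log N)$.

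**AMS subject classifications:** 65D05, 42C05, 41A10, 41A17

**Key words:** Stochastic collocation, $\ell_q$-minimization, polynomial chaos expansions, sample complexity, Remez inequality.

## 1. Introduction

Polynomial chaos expansions (PCE) are widely used as surrogate models in uncertainty quantification. Each sample of the underlying model may require an expensive simulation, so one wants to determine the coefficients from far fewer samples than there are basis functions. This paper concerns Legendre expansions of total degree at most $P$ in $d$ variables, sampled uniformly at random. We write $N$ for the number of basis functions, $M$ for the number of samples and $s$ for the sparsity.

Recovery by $\ell_1$ minimization was analyzed in [15, 18]. Guo, Liu and Yan [11, Theorems 3.5 and 3.6] treated $\ell_q$ minimization. For $d\ge P$ they obtained recovery under a condition of the form
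$$M\ge C\delta^{-2}\,3^P s\log^3(2s)\log N, \tag{1.1}$$
where $\delta$ is a restricted isometry threshold that deteriorates as $q\to0$. Their experiments, with $q\le0.1$, favor $\ell_q$ over $\ell_1$, and they point out that their estimates do not explain this.

Several ingredients of (1.1) can be improved by known results. Better or sharp isometry thresholds are given in [5, 16, 19]. The logarithmic factors were reduced in [3], and further for Fourier-type matrices in [4]. These refinements leave the factor $3^P$, the squared uniform bound of the basis, in place. Other approaches avoid it at a price. Chebyshev preconditioning [15] changes the sampling measure and costs a factor exponential in $d$. Weighted minimization on lower sets [8] restricts the supports. The envelope bound of [17] is quadratic in $s$ and has dimension-dependent constants.

Two other works are closest to ours. Chartrand and Staneva [7] showed that $\ell_q$ minimization needs only $O(s+qs\log(N/s))$ Gaussian measurements. Lecué and Mendelson [12] obtained the optimal logarithm for $\ell_1$ minimization under small-ball and moment conditions. For polynomial chaos, the constants in those conditions depend exponentially on $P$.

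Our main contribution is to show that, for $\ell_q$ minimization, the exponential cost is governed by $qP$ rather than $P$. Theorem 3.3 replaces $3^P$ in (1.1) by the factor $\Gamma$ of the abstract, and replaces the four logarithms by $1+qP\log(eN/s)$. For example, $\Gamma\le1.76^P$ for $q=0.1$ and $\Gamma\le 1.08^P$ for $q=0.01$. Theorem 4.1 shows that a factor $e^{\gamma qP}$ is unavoidable when $d\ge P$ and $s\le N^\gamma$. Together they give a regime in which $\ell_q$ minimization needs exponentially fewer samples than $\ell_1$ minimization.

We use the small-ball method of [12] in place of restricted isometries. The smallest restricted singular value enters the sample count only through the power $2q/(2-q)$, so we can allow it to be very small. The classical distribution inequalities for polynomials [6, 13] then give an exponent of order $qP\log(e/q)$. To reach the order $qP$ when $\log s\le qP$, we prove a Remez-type inequality in which a $k$-term expansion behaves like a polynomial in $\log_2k$ variables.

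Section 2 fixes the notation. Section 3 contains the auxiliary inequalities and the recovery theorems. Section 4 gives the lower bound and the comparison with $\ell_1$ minimization, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem setup

Throughout, $d,P\ge1$ are integers and $0<q\le1$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1. Legendre chaos expansion

Let $\boldsymbol z=(z^1,\dots,z^d)$ be uniform on $[-1,1]^d$. Let $L_l$ be the Legendre polynomial of degree $l$, orthonormal for the uniform probability measure on $[-1,1]$. The basis consists of
$$\Phi_{\boldsymbol n}(\boldsymbol z)=\prod_{i=1}^dL_{n_i}(z^i),\qquad |\boldsymbol n|=n_1+\dots+n_d\le P,$$
and has $N=\binom{d+P}{P}$ elements. Since $\|L_l\|_\infty=\sqrt{2l+1}\le3^{l/2}$,
$$\|\Phi_{\boldsymbol n}\|_\infty\le K:=3^{P/2}.$$
For $\mathbf x\in\mathbb R^N$ put $f_{\mathbf x}=\sum_{\boldsymbol n}x_{\boldsymbol n}\Phi_{\boldsymbol n}$, so that $\mathbb E f_{\mathbf x}^2=\|\mathbf x\|_2^2$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For $1\le s\le N$, the vector $\mathbf c_s$ keeps $s$ entries of $\mathbf c$ of largest modulus and is zero elsewhere.

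### 2.2. ℓ_q minimization approach

Let $\boldsymbol z_1,\dots,\boldsymbol z_M$ be independent copies of $\boldsymbol z$, and let $\mathbf A=(\Phi_{\boldsymbol n}(\boldsymbol z_j))\in\mathbb R^{M\times N}$. Given $\mathbf f=\mathbf{Ac}+\mathbf e$ with $\|\mathbf e\|_2\le\varepsilon$, let $\hat{\mathbf c}$ be any global solution of
$$\min\|\mathbf x\|_q\quad\text{subject to}\quad\|\mathbf{Ax}-\mathbf f\|_2\le\varepsilon. \tag{2.1}$$
We say that *uniform recovery of order $s$* holds if, for $\varepsilon=0$, every $s$-sparse $\mathbf c$ is the unique solution for its own data. By subadditivity of $\|\cdot\|_q^q$, this follows from the null space property
$$\|\mathbf h_S\|_q^q<\|\mathbf h_{S^c}\|_q^q\qquad\text{for all }\mathbf h\in\ker\mathbf A\setminus\{0\},\ |S|\le s. \tag{2.2}$$

## 3. Main results for ℓ_q recovery

### 3.1. Auxiliary results

We use two known inequalities. In both, $g$ is a real polynomial of total degree at most $P$ and $\mathbb P$ is the uniform probability measure on $[-1,1]^r$.

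**Lemma 3.1** (Comparison lemma [13, §2]). *For $a>0$ and $\lambda\ge1$,*
$$\mathbb P\big(|g|\ge(4\lambda)^Pa\big)\le\mathbb P(|g|\ge a)^\lambda .$$

**Lemma 3.2** (Brudnyi–Ganzburg inequality [2]). *Let $E\subset[-1,1]^r$ have positive measure, let $\omega=(1-\mathbb P(E))^{1/r}$, and let $T_P$ be the Chebyshev polynomial. Then*
$$\|g\|_\infty\le T_P\Big(\frac{1+\omega}{1-\omega}\Big)\sup_E|g| .$$

Since $T_P(3)<6^P$, the set $\{|g|<6^{-P}\|g\|_\infty\}$ cannot have measure $1-2^{-r}$ or more. Hence
$$\mathbb P\big(|g|\ge6^{-P}\|g\|_\infty\big)\ge2^{-r}, \tag{3.1}$$
which is also trivially true for $r=0$.

The next result is an analogue of (3.1) that does not involve the dimension. See [1] for Remez inequalities of a different form for polynomials with few monomials.

**Theorem 3.1** (Remez-type inequality for sparse expansions). *If $k\ge1$ and $\mathbf x\in\mathbb R^N$ is $k$-sparse, then*
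$$\mathbb P\Big(|f_{\mathbf x}|\ge\frac{\|\mathbf x\|_\infty}{1536^P\,k}\Big)\ge\frac1{2k}.$$

The proof is in Appendix A.

**Corollary 3.1.** *Let $u>0$ and $C_0=30720$. The estimate*
$$\mathbb P\big(|f_{\mathbf x}|\ge\tau\|\mathbf x\|_2\big)\ge e^{-u}\qquad\text{for all $k$-sparse }\mathbf x \tag{3.2}$$
*holds with each of*
$$\tau_1=2^{-1/2}\big[4(1+P/u)\big]^{-P},\qquad \tau_2=\big[C_0(1+\log(2k)/u)\big]^{-P}.$$

*Proof.* We may assume that $\|\mathbf x\|_2=1$ and that $f_{\mathbf x}$ is not constant. The case of $\tau_1$ is a standard consequence of Lemma 3.1. Choose $a>0$ with $\mathbb P(|f_{\mathbf x}|\ge a)=e^{-u}$. Then $|f_{\mathbf x}|$ is stochastically dominated by $a(4\max\{1,Y/u\})^P$, where $Y$ is a standard exponential variable. Since $(2P)!\le2P^{2P}$,
$$1\le a^216^P\big(1+(2P)!\,u^{-2P}\big)\le2a^2\big[4(1+P/u)\big]^{2P}.$$
Thus $a\ge\tau_1$.

If $\log(2k)\ge P$, then $\tau_2\le\tau_1$ and we are done. Otherwise $\|\mathbf x\|_\infty/k\ge k^{-3/2}\ge5^{-P}$, and Theorem 3.1 gives $\mathbb P(|f_{\mathbf x}|\ge7680^{-P})\ge1/(2k)$. Lemma 3.1 with $a=\tau_2$ and $\lambda=1+\log(2k)/u$ yields
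$$\mathbb P(|f_{\mathbf x}|\ge\tau_2)\ge(2k)^{-1/\lambda}\ge e^{-u}.\qquad\square$$

To pass from one vector to all sparse vectors we use sample compression, a technique from learning theory [9].

**Lemma 3.3.** *Assume (3.2) with $1\le k\le N$ and $\tau>0$. Put $p=e^{-u}$, and let $0\le m\le M-k$ be an integer. Outside an event of probability at most*
$$\binom Nk\binom Mk2^k\;\mathbb P\big(\mathrm{Bin}(M-k,p)\le m\big), \tag{3.3}$$
*every $k$-sparse $\mathbf x$ satisfies $|f_{\mathbf x}(\boldsymbol z_j)|\ge\tau\|\mathbf x\|_2$ for at least $m+1$ indices $j$.*

*Proof.* The basis functions are linearly independent, so every minor of $\mathbf A$ is a nonzero polynomial in the sample points. Almost surely, all square submatrices are therefore invertible.

Suppose the conclusion fails for a unit vector $\mathbf x$ supported in $S$, where $|S|=k$. Then $|f_{\mathbf x}(\boldsymbol z_j)|<\tau$ on a set $J$ of at least $M-m\ge k$ indices. The polytope
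$$\{\mathbf y\in\mathbb R^S:\ |f_{\mathbf y}(\boldsymbol z_j)|\le\tau\ \text{ for } j\in J\}$$
is bounded and has $\mathbf x$ in its interior. It thus has a vertex $\mathbf y$ with $\|\mathbf y\|_2>1$. This vertex equals $\tau\mathbf A_{I,S}^{-1}\boldsymbol\epsilon$ for a set $I$ of $k$ rows and some $\boldsymbol\epsilon\in\{-1,1\}^k$. Moreover, $|f_{\mathbf y}(\boldsymbol z_j)|\ge\tau\|\mathbf y\|_2$ can hold only for $j\notin J$, hence at most $m$ times.

For fixed $(S,I,\boldsymbol\epsilon)$, the vector $\tau\mathbf A_{I,S}^{-1}\boldsymbol\epsilon$ is independent of the $M-k$ samples outside $I$. Apply (3.2) to those samples and sum over $(S,I,\boldsymbol\epsilon)$. □

### 3.2. Recovery analysis for a fixed matrix

The following criterion is an $\ell_q$ version of [12, Theorem B]. It needs no upper isometry bound beyond a bound on the columns.

**Theorem 3.2.** *Let the columns of $\mathbf A/\sqrt M$ have Euclidean norm at most $K$. Suppose that $\sigma>0$ and the integer $t$ satisfy*
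$$t\ge s\,\big(4^{1/q}K/\sigma\big)^{2q/(2-q)}, \tag{3.4}$$
*and that $\|\mathbf{Ax}\|_2\ge\sigma\sqrt M\|\mathbf x\|_2$ for all $3t$-sparse $\mathbf x$. Then, for all $\mathbf c\in\mathbb R^N$ and $\|\mathbf e\|_2\le\varepsilon$, every solution of (2.1) satisfies*
$$\|\hat{\mathbf c}-\mathbf c\|_2\le s^{1/2-1/q}\|\mathbf c-\mathbf c_s\|_q+\frac{3\varepsilon}{\sigma\sqrt M}.$$

The proof is in Appendix B.

### 3.3. Recovery analysis for PCE coefficients

We now state the main theorem. It assumes no relation between $d$ and $P$.

**Theorem 3.3** (Recovery of sparse and non-sparse expansions). *There is an absolute constant $C$ with the following property. Let $1\le s\le N$, and let $\Gamma=\min\{\Gamma_1,\Gamma_2\}$, where*
$$\Gamma_1=\Big(19+\frac{19}q\Big)^{\frac{2qP}{2-q}},\qquad\Gamma_2=\Big(C+C\,\frac{\log s}{qP}\Big)^{3qP}.$$
*Suppose that*
$$M\ge C\,\Gamma\,s\,\Big(1+qP\log\frac{eN}s\Big). \tag{3.5}$$
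*Then, with probability at least $1-(s/(eN))^s$, both of the following hold.*

- *Uniform recovery of order $s$ holds.*
- *For all $\mathbf c\in\mathbb R^N$ and $\|\mathbf e\|_2\le\varepsilon$, every solution of (2.1) satisfies*
$$\|\hat{\mathbf c}-\mathbf c\|_2\le s^{1/2-1/q}\|\mathbf c-\mathbf c_s\|_q+(C\Gamma)^{1/q}\frac{\varepsilon}{\sqrt M}. \tag{3.6}$$

The proof is in Appendix C.

**Remark 3.1.** The base $\Gamma_1^{1/P}$ is increasing in $q$ and tends to $1$ as $q\to0$. Some values, rounded up, are as follows.

| $q$ | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|
| base in (1.1) | 3 | 3 | 3 | 3 |
| $\Gamma_1^{1/P}$ | 2.87 | 1.76 | 1.36 | 1.08 |

For $q\le1/(P\log(eP))$, the factor $\Gamma_1$ is bounded by an absolute constant. For $q$ near $1$, the base exceeds $3$, and (3.5) improves only the logarithmic factors of (1.1).

**Remark 3.2.** For any matrix, uniform recovery of order $2s$ requires $M\ge qs\log(N/(4s))/\log9$, see [10]. It also requires $M\ge 2s$. For fixed $P$ and $s\ge2$, condition (3.5) therefore has the optimal order in $q$, $s$ and $N$.

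When $2s\le N$, no method can recover all $s$-sparse vectors from fewer than $2s$ samples. For small $q$, problem (2.1) approaches this limit.

**Theorem 3.4** (Recovery from nearly $2s$ samples). *There is an absolute constant $\gamma_0>0$ such that, if $0<\theta\le1$,*
$$M\ge(2+\theta)s\qquad\text{and}\qquad q\le\frac{\gamma_0\theta^2}{P\log N},$$
*then uniform recovery of order $s$ holds with probability at least $1-(4N)^{-s}$.*

*Proof.* We verify (2.2). Deleting rows enlarges the null space, so we may take $M=2s+r$ with $r=\lceil\theta s\rceil\le s$. We may also assume $M<N$, since otherwise $\mathbf A$ is almost surely injective.

Apply Lemma 3.3 with
$$k=2s+\lfloor r/2\rfloor,\qquad m=0,\qquad u=(4N)^{-8/\theta},\qquad\tau=\tau_1.$$
Since $1-p\le u$ and $M-k\ge\theta s/2$, the quantity (3.3) is at most $(4N)^{3s}u^{\theta s/2}=(4N)^{-s}$. Since $N\ge P+1\ge2$, we also have $\log(KN/\tau)\le C\theta^{-1}P\log N$.

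Work outside the exceptional event. Let $\mathbf h\in\ker\mathbf A\setminus\{0\}$ have ordered moduli $h_1^*\ge h_2^*\ge\cdots$, and let $\mathbf x$ keep its $k$ largest entries. For some $j$,
$$\tau h_1^*\le|f_{\mathbf x}(\boldsymbol z_j)|=|f_{\mathbf h-\mathbf x}(\boldsymbol z_j)|\le KNh^*_{k+1}.$$
As $k+1-s\ge(1+\theta/2)s$, it follows that
$$\sum_{i>s}(h_i^*)^q\ge(1+\theta/2)\,e^{-C\gamma_0\theta}\,s\,(h_1^*)^q.$$
Now $\log(1+\theta/2)\ge\theta/3$. If $C\gamma_0<1/3$, the right side exceeds $s(h_1^*)^q$, and (2.2) follows. □

## 4. Sharpness and comparison with ℓ_1 minimization

In this section $\gamma=1/(896e^3)$. We have not tried to optimize this constant.

**Theorem 4.1** (Lower bound). *Let $d\ge P$, $s\le N^\gamma$ and $M\le se^{\gamma qP}$. With probability at least $1-37e^{-\gamma qP}$, some $s$-sparse $\mathbf c$ is not a solution of (2.1) for $\mathbf f=\mathbf{Ac}$ and $\varepsilon=0$.*

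The proof is in Appendix D. Let $M^*$ be the least $M$ for which uniform recovery of order $s$ has probability at least $1/2$.

**Corollary 4.1.** *Let $d\ge P$ and $s\le N^\gamma$. For every $0<\theta\le1$,*
$$\tfrac1{74}\,s\,e^{\gamma qP}\le M^*\le C\,(C/\theta)^{3qP}s^{1+\theta}\log N.$$
*If also $\log s\le qP$, then $M^*\le Cs\,e^{CqP}\log N$.*

*Proof.* If $e^{\gamma qP}>74$, the lower bound follows from Theorem 4.1. Otherwise it follows from $M^*\ge s$. For the upper bounds, use (3.5) with $\Gamma\le\Gamma_2$, together with $1+qP\log(eN/s)\le Ce^{qP}\log N$ and
$$1+\frac{\log s}{qP}\le\frac3\theta\Big(1+\frac{\theta\log s}{3qP}\Big)\le\frac3\theta\,s^{\theta/(3qP)}.\qquad\square$$

**Corollary 4.2.** *There are absolute constants $q_0,P_0>0$ such that the following holds. Suppose that*
$$q\le q_0,\quad d\ge P\ge P_0,\quad s\le N^\gamma,\quad\log N\le e^{\gamma P/4},\quad se^{\gamma P/2}\le M\le se^{\gamma P}.$$
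*Then uniform recovery of order $s$ holds for $\ell_q$ minimization with probability at least $1-(s/(eN))^s$. It fails for $\ell_1$ minimization with probability at least $1-37e^{-\gamma P}$.*

*Proof.* Choose $q_0$ so that $\Gamma_1\le e^{\gamma P/8}$ for $q\le q_0$. The right side of (3.5) is then at most $CsPe^{3\gamma P/8}$, which is below $se^{\gamma P/2}$ for large $P$. Apply Theorem 3.3, and apply Theorem 4.1 with $q=1$. □

**Remark 4.1.** The noise constant in (3.6) grows at least exponentially with $P$, whereas the one in [11] does not depend on $P$. Exponential growth cannot be avoided at these sample sizes. For $d\ge P$, $P$ large, $s\le N^\gamma$ and $M\le se^{\gamma P}$, Appendix D shows that
$$\mathbb E\min\big\{\|\mathbf{Ax}\|_2:\ \mathbf x\text{ is $s$-sparse},\ \|\mathbf x\|_2=1\big\}\le4e^{-P/15}\sqrt M. \tag{4.1}$$
Exponentially small noise can thus make a sparse unit vector indistinguishable from zero, whatever decoder is used.

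## 5. Conclusions

For Legendre chaos with uniform samples, $\ell_q$ minimization allows the factor $3^P$ to be replaced by one whose base tends to $1$ as $q\to0$, while the sample count remains linear in $s$. For $d\ge P$ and $s\le\min\{N^\gamma,e^{qP}\}$, the sample complexity is $se^{\Theta(qP)}$ up to a factor $O(\log N)$.

We have not determined the constant in this exponent, nor whether the dependence of $\Gamma_2$ on $s$ is necessary. As in [11], the theorems concern global minimizers. They do not assert that an iterative solver finds one.

## Appendix A: Proof of Theorem 3.1

We begin with a univariate estimate.

**Lemma A.1.** *Let $j\ge1$, and let $\phi=L_j+\sum_{l\ne j}\epsilon_lL_l$ be a polynomial with $\sum_{l\ne j}4^l|\epsilon_l|\le1$. If $\xi$ is uniform on $[-1,1]$, then $\mathbb E|\phi(\xi)|^{-1/(2j)}\le4$.*

*Proof.* The leading coefficient of $L_l$ is $\prod_{i=1}^l\sqrt{4-i^{-2}}$, which lies in $[3^{l/2},2^l]$. The zeros of $L_l$ lie in $[-1,1]$ and are symmetric about $0$. Pairing opposite zeros gives
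$$6^{l/2}\le|L_l(\zeta)|\le4^l\qquad\text{for }\zeta\in\mathbb C,\ |\zeta|=\sqrt3.$$
On this circle, $|\phi-L_j|\le1<|L_j|$ and $|\phi|\ge\sqrt6-1\ge1$. By Rouché's theorem, $\phi$ has exactly $j$ zeros $\zeta_1,\dots,\zeta_j$ inside the circle.

The polynomial $\phi(\zeta)/\prod_i(\zeta-\zeta_i)$ has no zeros in the closed disc. Its modulus is at least $(2\sqrt3)^{-j}$ on the boundary, and hence throughout the disc. By the arithmetic–geometric mean inequality,
$$|\phi(\xi)|^{-1/(2j)}\le(2\sqrt3)^{1/2}\,\frac1j\sum_{i=1}^j|\xi-\zeta_i|^{-1/2}.$$
Finally, $\mathbb E|\xi-\zeta|^{-1/2}\le\mathbb E|\xi|^{-1/2}=2$ for every $\zeta\in\mathbb C$. □

*Proof of Theorem 3.1.* Isolating one of $k$ terms by $\log_2k$ halvings is a familiar combinatorial device. Here the isolated coefficient must also remain large, so we combine halving with random substitution.

For a polynomial $g$, let $\#g$ be the number of its nonzero Legendre coefficients. Let $w(g)=\sum4^{|\boldsymbol m|}$, summed over the indices $\boldsymbol m$ of those coefficients. Assume $\mathbf x\neq0$ and fix $\boldsymbol n$ with $|x_{\boldsymbol n}|=\|\mathbf x\|_\infty$. Let $\xi_1,\dots,\xi_d,\xi_1',\dots,\xi_d'$ be independent and uniform on $[-1,1]$.

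Starting from $g_0=f_{\mathbf x}$, we construct polynomials $g_i$ in the variables $z^{i+1},\dots,z^d$, and a set $U$ of reserved coordinates. Let $a_i$ be the coefficient of $g_i$ at the index $(n_{i+1},\dots,n_d)$, and put $R_i=|a_i|/w(g_i)$. The construction keeps $a_i\ne0$ almost surely. Note that
$$R_0\ge\frac{\|\mathbf x\|_\infty}{4^Pk},\qquad R_d=|g_d|.$$

At step $i$, put $j=n_i$ and expand
$$g_{i-1}=\sum_lL_l(z^i)\,g^{(l)}(z^{i+1},\dots,z^d).$$
Let $\alpha_l$ be the coefficient of $g^{(l)}$ at $(n_{i+1},\dots,n_d)$, and let $\nu_l=w(g^{(l)})/w(g_{i-1})$. Then $\alpha_j=a_{i-1}$ and $\sum_l4^l\nu_l=1$.

*Case 1: some $l$ satisfies*
$$1\le\#g^{(l)}\le\tfrac12\#g_{i-1}\qquad\text{and}\qquad|\alpha_l|\ge\nu_l|\alpha_j|. \tag{A.1}$$
Take the least such $l$, set $g_i=g^{(l)}$, and put $i$ in $U$. Then $\#g_i\le\frac12\#g_{i-1}$ and $R_i\ge R_{i-1}$.

*Case 2: no $l$ satisfies (A.1).* The index $l=j$ can violate (A.1) only through $\#g^{(j)}>\frac12\#g_{i-1}$. Every other nonzero $g^{(l)}$ then meets the first condition of (A.1). Hence $|\alpha_l|\le\nu_l|\alpha_j|$ for all $l\ne j$.

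Let $g_i$ be $g_{i-1}$ with $z^i=\xi_i$ substituted. Its Legendre support lies in the union of the supports of the $g^{(l)}$. Therefore
$$\#g_i\le\#g_{i-1},\qquad w(g_i)\le w(g_{i-1})\sum_l\nu_l,\qquad a_i=a_{i-1}\phi(\xi_i),$$
where $\phi=L_j+\sum_{l\ne j}\epsilon_lL_l$ and $|\epsilon_l|\le\nu_l$. If $j=0$, then
$$|\phi(\xi_i)|\ge1-\sum_{l\ge1}\nu_l\sqrt{2l+1}=\nu_0+\sum_{l\ge1}\big(4^l-\sqrt{2l+1}\big)\nu_l\ge\sum_l\nu_l,$$
so $R_i\ge R_{i-1}$. If $j\ge1$, then $R_i\ge|\phi(\xi_i)|R_{i-1}$, and Lemma A.1 applies to $\phi$.

In every case, Jensen's inequality and $n_i\le P$ give
$$\mathbb E\big[(R_i/R_{i-1})^{-1/(2P)}\,\big|\,\xi_1,\dots,\xi_{i-1}\big]\le4^{n_i/P}.$$
Since $|\boldsymbol n|\le P$, we obtain $\mathbb E(R_d/R_0)^{-1/(2P)}\le4$. By Markov's inequality, with probability at least $1/2$,
$$|g_d|\ge64^{-P}R_0\ge\frac{\|\mathbf x\|_\infty}{256^Pk}. \tag{A.2}$$
The count $\#g_i$ never increases, and it is at least halved at each $i\in U$. Thus $|U|\le\log_2k$.

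Let $F$ be the polynomial in $(z^i)_{i\in U}$ obtained from $f_{\mathbf x}$ by setting $z^i=\xi_i$ for all $i\notin U$. Substitution in one variable commutes with extracting a coefficient in another. So $g_d$ is a Legendre coefficient of $F$, and $\|F\|_\infty\ge\|F\|_{L^2}\ge|g_d|$.

Define $\tilde z^i=\xi_i'$ for $i\in U$ and $\tilde z^i=\xi_i$ otherwise. Whether $i\in U$ depends only on $\xi_1,\dots,\xi_{i-1}$. Hence $\tilde z^i$ is uniform conditionally on all earlier pairs $(\xi_l,\xi_l')$, and $\tilde{\boldsymbol z}$ is uniform on the cube. Conditionally on $\xi_1,\dots,\xi_d$, inequality (3.1) applied to $F$ gives $|f_{\mathbf x}(\tilde{\boldsymbol z})|\ge6^{-P}|g_d|$ with probability at least $2^{-|U|}\ge1/k$. Together with (A.2), this proves the theorem. □

## Appendix B: Proof of Theorem 3.2

*Proof.* We use Maurey's empirical method as in [14] and [12, Lemma 2.7], applied only to the tail of the error.

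Put $\mathbf B=\mathbf A/\sqrt M$ and $\mathbf h=\hat{\mathbf c}-\mathbf c$, and let $S$ index $s$ largest entries of $\mathbf c$. The hypotheses imply $\sigma\le K$, so $t\ge s$. Let $T$ consist of $S$ and the indices of the $t$ largest entries of $\mathbf h$ outside $S$ (all of them if there are fewer). The tail $\mathbf r=\mathbf h_{T^c}$ satisfies $\|\mathbf r\|_\infty\le t^{-1/q}\|\mathbf h_{S^c}\|_q$. Hence
$$\|\mathbf r\|_1\le\|\mathbf r\|_\infty^{1-q}\|\mathbf r\|_q^q\le t^{1-1/q}\|\mathbf h_{S^c}\|_q.$$

Consider the random vector that equals $\|\mathbf r\|_1\operatorname{sgn}(r_n)$ times the $n$th coordinate vector with probability $|r_n|/\|\mathbf r\|_1$. Let $\mathbf Y$ be the average of $t$ independent copies of it, with $\mathbf Y=0$ if $\mathbf r=0$. Then $\mathbf X=\mathbf h_T+\mathbf Y$ is $3t$-sparse and has mean $\mathbf h$, so
$$\sigma^2\|\mathbf h\|_2^2\le\sigma^2\mathbb E\|\mathbf X\|_2^2\le\mathbb E\|\mathbf{BX}\|_2^2\le\|\mathbf{Bh}\|_2^2+\frac{K^2\|\mathbf r\|_1^2}t.$$
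We have $\|\mathbf{Bh}\|_2\le2\varepsilon/\sqrt M$. Condition (3.4) says that $(K/\sigma)t^{1/2-1/q}\le4^{-1/q}s^{1/2-1/q}$. Therefore
$$\|\mathbf h\|_2\le\frac{2\varepsilon}{\sigma\sqrt M}+4^{-1/q}s^{1/2-1/q}\|\mathbf h_{S^c}\|_q. \tag{B.1}$$

From $\|\mathbf c+\mathbf h\|_q\le\|\mathbf c\|_q$ we get $\|\mathbf h_{S^c}\|_q^q\le\|\mathbf h_S\|_q^q+2\|\mathbf c-\mathbf c_s\|_q^q$. Convexity and Hölder's inequality then give
$$\|\mathbf h_{S^c}\|_q\le2^{1/q-1}\big(s^{1/q-1/2}\|\mathbf h\|_2+2^{1/q}\|\mathbf c-\mathbf c_s\|_q\big).$$
Substituting this into (B.1) yields
$$\|\mathbf h\|_2\le\frac{2\varepsilon}{\sigma\sqrt M}+\frac14\|\mathbf h\|_2+\frac12s^{1/2-1/q}\|\mathbf c-\mathbf c_s\|_q,$$
and the claim follows. □

## Appendix C: Proof of Theorem 3.3

*Proof.* Set
$$Q=qP,\quad u=Qe^{-1/Q},\quad p=e^{-u},\quad v=-\log(1-p),\quad\mathcal L=\log(eN/s)\ge1.$$

*Step 1: a lower bound on sparse vectors.* Let $s\le k\le N$, let $\tau$ satisfy (3.2), and put $\sigma=\tau\sqrt p/2$. We claim that if
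$$M\ge864\,k\,e^Q(1+Q\mathcal L), \tag{C.1}$$
then, with probability at least $1-e^{-s\mathcal L}$,
$$\|\mathbf{Ax}\|_2\ge\sigma\sqrt M\|\mathbf x\|_2\qquad\text{for all $k$-sparse }\mathbf x. \tag{C.2}$$

Let $M'=M-k\ge M/2$ and $m=\lfloor pM'/2\rfloor$. Since $m+1\ge pM/4$, the conclusion of Lemma 3.3 implies (C.2).

By Chernoff's inequality, the binomial probability in (3.3) is at most $e^{-pM'/8}$. It is also at most $2^{M'}e^{-vM'/2}$, because at least half of the trials must fail. Use the first bound when $v\le2$, where $p\ge v/3$, and the second when $v>2$. In both cases the probability is at most $e^{-vM/48}$.

The inequality $\log y\le y-1$ gives $k\log(2eM/k)\le k\log(192/v)+vM/96$. So (3.3) is at most
$$\exp\big(k\mathcal L+k\log(192/v)-vM/96\big).$$
If $Q\le1$, then $1-p\le u\le e^{-1/Q}$, so $1/v\le Q$. If $Q>1$, then $1/v\le1/p\le e^Q$. In both cases
$$v^{-1}\big(2\mathcal L+\log(192/v)\big)\le9Qe^Q\mathcal L.$$
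Under (C.1), the failure probability is therefore at most $e^{-k\mathcal L}\le e^{-s\mathcal L}$.

*Step 2: choice of $t$.* We take $k=\min\{3t,N\}$. For each of $i=1,2$ we find $t$ such that (3.4) holds with $\tau=\tau_i$, and
$$te^Q\le Cs\Gamma_i. \tag{C.3}$$
Put $\alpha=2q/(2-q)\le2q$. We shall use
$$\frac1\sigma\le\frac{2e^{Q/2}}\tau,\qquad\Big(1+\frac yu\Big)^P\le e^{1/q}\Big(1+\frac yQ\Big)^P\quad(y\ge0).$$

For $\tau=\tau_1$, these inequalities give
$$\big(4^{1/q}K/\sigma\big)^\alpha\le Ce^{\alpha Q/2}\big[4\sqrt3(1+1/q)\big]^{\alpha P}.$$
Let $t$ be the least integer satisfying (3.4). Since $Q+\alpha Q/2=\alpha P$ and $4\sqrt3e<19$, we obtain (C.3) for $i=1$.

For $\tau=\tau_2$, write $t=\kappa s$ with $\kappa$ a positive integer, and put $D=1+(\log s)/Q$. Then
$$1+\frac{\log(2k)}Q\le D\Big(1+\frac{\log(6\kappa)}Q\Big)\le6D\,(6\kappa)^{1/(6Q)}.$$
Since $6\sqrt{3e}<18$, there is an absolute constant $C_1$ such that
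$$\big(4^{1/q}K/\sigma\big)^\alpha\le\big(4^{1/q}K/\sigma\big)^{2q}\le C_1(18C_0D)^{2Q}\kappa^{1/3}.$$
Thus (3.4) holds for $\kappa=\lceil C_1^{3/2}(18C_0D)^{3Q}\rceil$. This gives (C.3) for $i=2$.

*Step 3: conclusion.* Use the choice for which $\Gamma_i=\Gamma$. By (C.3), condition (3.5) implies (C.1). On the event (C.2), Theorem 3.2 applies. Moreover, (3.4) and (C.3) give
$$3/\sigma\le(t/s)^{1/\alpha}\le(C\Gamma)^{1/q}.$$
This proves (3.6). Uniform recovery is the case $\mathbf c=\mathbf c_s$, $\varepsilon=0$. □

## Appendix D: Proof of Theorem 4.1

*Proof.* We construct a sparse expansion that is small at every sample, and reproduce its data more cheaply with other columns. Representing a short column by the others is also the mechanism of [12, Theorem C].

Put $\beta=7\gamma=1/(128e^3)$. We may assume $P\ge1/\beta$, since otherwise the probability bound is negative. Let
$$a=\lfloor P/2\rfloor,\quad b=\lceil\beta P\rceil,\quad d'=d-a,\quad N'=\binom{d'}b,\quad\mu=(4e)^{-b}.$$
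Then $d'\ge d/2$ and $b\le2\beta P\le d'/4$. Since $d\ge P$, we have $2^P\le N\le\min\{4^d,(2ed/P)^P\}$. Consequently
$$\mu^2N'\ge\Big(\frac{d'}{16e^2b}\Big)^b\ge(2ed/P)^b\ge N^\beta,\qquad M\le N^{5\gamma/2}.$$
In particular $N'\ge s$.

*Step 1: columns that represent every data vector.* Let $\mathbf Z$ consist of the $N'$ columns of $\mathbf A$ given by $\prod_{i\in I}L_1(z^i)$, where $I\subset\{a+1,\dots,d\}$ and $|I|=b$.

The event $|L_1(z^i)|\ge1$ has probability $1-3^{-1/2}>0.42$. By Hoeffding's inequality, a given sample has at least $d'/4$ such coordinates with $i>a$, except with probability $e^{-d'/20}\le N^{-\beta}$. The corresponding diagonal entry of $\mathbf{ZZ}^T$ is then at least $(d'/(4b))^b\ge\mu N'$.

By orthonormality, each off-diagonal entry of $\mathbf{ZZ}^T$ has second moment $N'$. The off-diagonal part thus has Frobenius norm at most $\mu N'/2$, except with probability $4M^2/(\mu^2N')$. Hence
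$$\mathbf{ZZ}^T\succeq\tfrac12\mu N'\,\mathbf I \tag{D.1}$$
outside an event of probability at most $5M^2N^{-\beta}\le5e^{-\gamma P}$.

Under (D.1), for every $\mathbf v\in\mathbb R^M$ the solution of $\mathbf{Zy}=\mathbf v$ of least Euclidean norm satisfies
$$\|\mathbf y\|_1\le\sqrt{N'}\|\mathbf y\|_2\le\sqrt{2/\mu}\,\|\mathbf v\|_2.$$
Among the solutions of least $\ell_1$ norm there is a basic one, with at most $M$ nonzero entries. By Hölder's inequality it satisfies
$$\|\mathbf y\|_q^q\le M^{1-q}(2/\mu)^{q/2}\|\mathbf v\|_2^q. \tag{D.2}$$

*Step 2: a sparse expansion with small data.* Let $g=\prod_{i\le a}L_1(z^i)$ and $\mathbf G=\operatorname{diag}(g(\boldsymbol z_j))$. Let $\mathbf Z_0$ consist of $s$ fixed columns of $\mathbf Z$. Since $a\ge1$ and $a+b\le P$, the columns of $\mathbf{GZ}_0$ are columns of $\mathbf A$, distinct from those of $\mathbf Z$.

Let $J$ index the $\min\{M,\lfloor s/2\rfloor\}$ largest values of $|g(\boldsymbol z_j)|$. For $j\notin J$,
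$$|g(\boldsymbol z_j)|\le H:=\frac2s\sum_{i=1}^M|g(\boldsymbol z_i)|.$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^s$ onto $\{\mathbf x:(\mathbf Z_0\mathbf x)_j=0\text{ for }j\in J\}$. Its rank is at least $s/2$.

Take $\mathbf x=\Pi\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector, and put $X=H\|\mathbf Z_0\|_F$. Since $\mathbb E|\xi_1|^q\ge\mathbb P(|\xi_1|\ge1)\ge1/4$ and $0\le\Pi_{ii}\le1$,
$$\mathbb E_\xi\|\mathbf x\|_q^q\ge\frac14\sum_i\Pi_{ii}^{q/2}\ge\frac s8,\qquad\mathbb E_\xi\|\mathbf{GZ}_0\mathbf x\|_2^2\le X^2. \tag{D.3}$$
The variables $H$ and $\mathbf Z_0$ are independent, and $\mathbb E|L_1|=\sqrt3/2$. Therefore
$$\mathbb EX\le\frac{2M}s\Big(\frac{\sqrt3}2\Big)^a\sqrt{Ms}. \tag{D.4}$$

*Step 3: comparison of the two representations.* Put $Y=M^{1-q}(2/\mu)^{q/2}X^q$. We have $\mu^{-1/2}\le e^{0.001P}$ and $(\sqrt3/2)^a\le1.08\,e^{-0.071P}$. By Jensen's inequality and (D.4),
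$$\mathbb EY\le s\Big(\frac Ms\Big)^{1+q/2}\Big[2\sqrt2\,\mu^{-1/2}\Big(\frac{\sqrt3}2\Big)^a\Big]^q\le4s\,e^{3\gamma qP/2-qP/15}\le4s\,e^{-\gamma qP}.$$
So, with probability at least $1-37e^{-\gamma qP}$, both (D.1) and $Y<s/8$ hold. On this event, (D.3) shows that some realization of $\mathbf x$ satisfies
$$M^{1-q}(2/\mu)^{q/2}\|\mathbf{GZ}_0\mathbf x\|_2^q<\|\mathbf x\|_q^q.$$
Let $\mathbf c$ be the $s$-sparse vector that places $\mathbf x$ on the columns $\mathbf{GZ}_0$. By (D.2) with $\mathbf v=\mathbf{Ac}$, a vector supported on the columns $\mathbf Z$ has the same data and strictly smaller $\ell_q$ quasi-norm. This proves the theorem.

Finally, $\mathbb E_\xi\|\mathbf x\|_2^2\ge s/2$. By (D.3), the minimum in (4.1) is therefore at most $X\sqrt{2/s}$. For $M\le se^{\gamma P}$, the bound (4.1) now follows from (D.4). □
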